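# The Linear Complementarity Problem for $\mathrm P_c$-Matrices Is NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A matrix belongs to $\mathrm P_c$ if its linear complementarity problem has a connected solution set for every right-hand side. Cao and Ferris proved that Lemke's method processes $\mathrm P_c\cap \mathrm Q_0$. We show that without $\mathrm Q_0$, deciding solvability is NP-hard under randomized reductions. This holds even under the promise that the matrix is in $\mathrm P_0$, that every right-hand side is feasible, and that every nonempty solution set is homeomorphic to an interval. Unless the polynomial hierarchy collapses, there is no system of short certificates of unsolvability for $\mathrm P_c$. We also show that testing membership in $\mathrm Q_0$ is coNP-hard for matrices promised to lie in $\mathrm P_0\cap \mathrm P_c$.

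## 1. INTRODUCTION

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $z$ such that

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^\top(Mz+q)=0 .$$

We write $\mathrm{SOL}(q,M)$ for its solution set and $\mathrm{FEA}(q,M)$ for the polyhedron defined by the two inequalities. The classes $\mathrm P$ and $\mathrm P_0$ consist of the matrices with positive and nonnegative principal minors, respectively. A matrix is in $\mathrm Q_0$ if each of its feasible problems has a solution. Cao and Ferris [8] introduced the class $\mathrm P_c$ of matrices all of whose solution sets are connected, the empty set included. Their main theorem is that, for $M\in \mathrm P_c\cap \mathrm Q_0$, Lemke's method finds a solution or shows that there is none.

We ask how much of this theorem survives when only connectedness is assumed. Ray termination can then no longer be expected to prove infeasibility. One might still hope for another method that stops, however long it takes, with either a solution or an easily checked proof that none exists.

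The question matters because the Cao–Ferris theorem is now known to cover no new matrices. Jones and Gowda [13] proved that $\mathrm P_c$-matrices are fully semimonotone. A recent preprint of Miri and Effati [17] proves Stone's conjecture that fully semimonotone $\mathrm Q_0$-matrices are in $\mathrm P_0$. Together these give

$$\mathrm P_c\cap \mathrm Q_0\subset \mathrm P_0\cap \mathrm Q_0,$$

and the latter class was treated by Aganagić and Cottle [2]. Any further algorithmic use of connectedness must therefore be sought outside $\mathrm Q_0$.

Our main result, Theorem 5 in Section 3, shows that connectedness alone is not enough. From a Boolean formula $\varphi$ we construct in polynomial time a matrix $M\in\mathrm P_0$ such that, with $q^*=(0,\dots,0,-1)^\top$,

$$\mathrm{SOL}(q^*,M)\ne\varnothing\quad\Longleftrightarrow\quad\varphi\text{ is satisfiable}.$$

If $\varphi$ has at most one satisfying assignment, then $M\in \mathrm P_c$. Section 4 combines this with the theorem of Valiant and Vazirani [20]. A polynomial algorithm for $\mathrm P_0\cap\mathrm P_c$ would give $\mathsf{NP}=\mathsf{RP}$, and short certificates of unsolvability would collapse the polynomial hierarchy. For $\mathrm P_c\cap\mathrm Q_0$, in contrast, a single linear program decides solvability.

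The closest earlier lower bound known to us is the NP-completeness of the problem for $\mathrm P_0$, due to Kojima, Megiddo, Noma, and Yoshise [15, Section 3.4]. Hardness results for equations with minima and maxima are given in [9]. Ma, Végh, and Vladu [16] show that recognizing any class between $\mathrm P$ and $\mathrm P_0$ is coNP-hard. None of these results imposes connectedness. The difficulty in doing so is that the condition involves every $q$. Suppose that truth values are encoded by separated pieces of a solution set, and clauses by additional inequalities. A change of $q$ then relaxes the clauses and exposes the pieces, even if the formula is unsatisfiable.

We therefore begin, in Section 2, with a nonexpansive map, whose fixed point sets are connected for all right-hand sides. A satisfying assignment will appear as a ray of fixed points, detected by one linear inequality. The main work is to choose this inequality so that none of its translates disconnects any of the fixed point sets.

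Several tools are borrowed. Pairs of stochastic matrices are used as in the complementarity formulation of discounted games [14]. Connectedness of fixed point sets of nonexpansive maps is classical [7]. Giving a coordinate to every Boolean function of a few variables is the long code of [4]. We also use Birkhoff's description of rings of sets [5] and the graph codes of Tanner [19] and of Sipser and Spielman [18].

## 2. A CRITERION FOR MEMBERSHIP IN $\mathrm P_c$

Throughout, $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, and minima of vectors are taken componentwise. An *arc* is a set homeomorphic to a nonempty closed interval of $\mathbb R$. The interval may be unbounded or a single point.

Let $A$ and $B$ be row stochastic $p\times p$ matrices with $I+A$ nonsingular, and let $\ell$ be a linear functional on $\mathbb R^p$. Define

$$H:=(I+B)(I+A)^{-1},\qquad c^\top z:=\ell\big((I+A)^{-1}z\big),\qquad M:=\begin{bmatrix}H&0\\ c^\top&0\end{bmatrix}.\tag{1}$$

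Connectedness for block triangular matrices is studied in [11] under the assumption that one diagonal block is a $\mathrm P_0$-matrix solvable for every right-hand side. Neither block in (1) need have that property.

For $q\in\mathbb R^p$ put

$$X(q):=\{u\mid u=-\min(Au,\,Bu+q)\}.$$

The equation says that $\min(u+Au,\,u+Bu+q)=0$, so $\mathrm{SOL}(q,H)=(I+A)X(q)$. Put also

$$D:=\{u\mid (u+Au)_i\,(u+Bu)_i\le 0\text{ for all }i\}.$$

Thus $u\in D$ means that each $-u_i$ lies between $(Au)_i$ and $(Bu)_i$. The set $D$ is closed under multiplication by real scalars. Any two solutions $z,z'$ of LCP$(q,H)$ satisfy $(z-z')_i(H(z-z'))_i\le0$ for all $i$. Hence

$$u,u'\in X(q)\quad\Longrightarrow\quad u-u'\in D.\tag{2}$$

**LEMMA 1.** *The matrices in* (1) *have the following properties.*

1. $H\in \mathrm P_0\cap \mathrm P_c$ *and* $M\in \mathrm P_0$.
2. *Suppose there is an $\eta>0$ with $|\ell(u)|\ge\eta\|u\|$ for all $u\in D$. Then every solution set of $M$ is empty or an arc. In particular, $M\in \mathrm P_c$.*

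*Proof.* 1: For $0<\theta<1$ let $H_\theta=(I+\theta B)(I+\theta A)^{-1}$. Given $z\neq0$, write $z=(I+\theta A)u$ and choose $i$ with $|u_i|=\|u\|$. Both $z_i$ and $(H_\theta z)_i$ have the sign of $u_i$, so their product is positive. By the sign reversal characterization [10, Theorem 3.3.4], $H_\theta\in\mathrm P$. Letting $\theta\to1$ gives $H\in\mathrm P_0$. Every principal minor of $M$ is zero or a principal minor of $H$, so $M\in\mathrm P_0$.

The set $X(q)$ is a finite union of polyhedra, and it is the fixed point set of the nonexpansive map $T(u)=-\min(Au,Bu+q)$. Suppose it is disconnected. It then splits into two disjoint nonempty parts, each a finite union of polyhedra. By linear programming, the distance between the parts is attained, say at $u$ and $u'$ with $\|u-u'\|=2t>0$. The set

$$\{y\mid \|y-u\|\le t,\ \|y-u'\|\le t\}$$

is nonempty, compact, and convex, and $T$ maps it into itself. By Brouwer's theorem it contains a point of $X(q)$. This point lies in one part and within distance $t$ of the other, a contradiction.

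2: The solution set of $M$ for the right-hand side $(q,q_0)$ is linearly isomorphic to

$$Y=\{(u,s)\mid u\in X(q),\ \min(s,\ \ell(u)+q_0)=0\}.$$

Assume that $Y\neq\varnothing$. By (2) and the hypothesis, $\ell$ is bi-Lipschitz on the closed connected set $X(q)$. It therefore maps $X(q)$ homeomorphically onto a closed interval $J$.

On $Y$ consider the function $\tau=\ell(u)+q_0-s$. We have $s=\max(-\tau,0)$ and $\ell(u)=\max(\tau,0)-q_0$. Hence $\tau$ is a homeomorphism of $Y$ onto

$$\{\tau\in\mathbb R\mid \max(\tau,0)-q_0\in J\},$$

which is a closed interval. ∎

## 3. ENCODING A FORMULA

By a *formula* we mean a conjunction of clauses, each with at most three literals. We shall choose $A$, $B$, and $\ell$ so that $D=\{0\}$ for an unsatisfiable formula, and so that the hypothesis of Lemma 1(2) also holds for a uniquely satisfiable one.

The first step adds redundancy. A *constraint system* has Boolean variables indexed by $[N]=\{1,\dots,N\}$. Each constraint has a *scope* $S\subset[N]$ and a set of allowed assignments in $\{0,1\}^S$. Adapting a term from coding theory, we call $Z\subset[N]$ a *stopping set* if every constraint whose scope meets $Z$ has two distinct allowed assignments that agree outside $Z$.

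**LEMMA 2.** *There are absolute constants $\Delta$ and $\delta>0$ for which the following holds. Every formula $\varphi$ can be converted in polynomial time into a constraint system $\Phi$, on $N$ variables say, such that*

1. *all scopes have size at most $\Delta$;*
2. *$\Phi$ and $\varphi$ have equally many satisfying assignments;*
3. *every nonempty stopping set has at least $\delta N$ elements.*

*Proof.* This is the expander code argument of [18]. Let $\varphi$ have $m$ variables and put $\nu=m^2$. The Margulis–Gabber–Galil graph is an explicit 8-regular multigraph on $\nu$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2<8$ [12, Theorem 8.2]. A fixed power of its adjacency matrix has row sums $\Delta$, a power of 8, and nontrivial eigenvalues of modulus at most $\Delta/50$.

This power defines a $\Delta$-regular bipartite multigraph with $\nu$ vertices on each side and $N=\Delta\nu$ edges. Let $V,V'$ be vertex sets on opposite sides and let $s=\sqrt{|V||V'|}$. By the expander mixing lemma [12, Lemma 2.5], the number of edges joining $V$ to $V'$ is at most

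$$\Delta s^2/\nu+\Delta s/50.\tag{3}$$

The binary entropy of $1/25$ is less than $1/4$. By the Gilbert–Varshamov bound, we can fix a linear code $C\subset\mathbb F_2^\Delta$ of codimension at most $\Delta/4$ and minimum distance at least $\Delta/25$. Put a variable on each edge. At each vertex, require the incident variables, in a fixed order, to form a word of $C$.

These constraints define a linear space of dimension at least $N-2\nu\Delta/4=N/2\ge m$. Gaussian elimination gives a set of coordinates that parametrizes this space bijectively. Identify $m$ of them with the variables of $\varphi$ and impose its clauses. Constrain each remaining parameter to be zero. This defines $\Phi$ and proves the first two assertions.

Let $Z$ be a nonempty stopping set, and let $V,V'$ be the sets of its endpoints on the two sides. Each of these vertices meets at least $\Delta/25$ edges of $Z$, so $|Z|\ge\Delta s/25$. Comparison with (3) gives $s\ge\nu/50$. Hence $|Z|\ge N/1250$, and we take $\delta=1/1250$. ∎

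Fix integers $r\ge2$ and $k$, independent of $\varphi$, with

$$(1-\delta/4)^r\le\tfrac19,\qquad k=r+\Delta.\tag{4}$$

A *window* is a set $W\subset[N]$ of size at most $2k$. Let $\Omega_W\subset\{0,1\}^W$ consist of the assignments that satisfy every constraint whose scope lies in $W$. If $U\subset W$, restriction maps $\Omega_W$ into $\Omega_U$. Let $\mathcal F_W$ be the set of functions $\{0,1\}^N\to\{-1,1\}$ that depend only on coordinates in $W$, and let $\mathcal F$ be the union of the $\mathcal F_W$ over all windows.

A *gate* is a triple $(f,g,h)$ such that, for some window $W$,

$$f,g,h\in\mathcal F_W\qquad\text{and}\qquad f=-\min(g,h)\ \text{ on }\Omega_W .$$

We call $f$ its *head*. For every $f\in\mathcal F$, both $(f,1,-f)$ and $(f,-f,-f)$ are gates.

Let $\Gamma$ be the set of all gates. For $u\in\mathbb R^\Gamma$ and $f\in\mathcal F$, let $\bar u_f$ be the average of $u_\gamma$ over the gates $\gamma$ with head $f$. Define row stochastic matrices $A$ and $B$ by

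$$(Au)_\gamma:=\bar u_g,\qquad (Bu)_\gamma:=\bar u_h\qquad\text{for }\gamma=(f,g,h).$$

To define $\ell$, draw $j_1,\dots,j_r$ independently and uniformly from $[N]$, and let $W=\{j_1,\dots,j_r\}$. Then draw $f\in\mathcal F_W$ by choosing its values on $\{0,1\}^W$ independently, each equal to $1$ with probability $3/4$. Put

$$\ell(u):=\mathbb E\,\bar u_f .\tag{5}$$

Since $r$ and $k$ are constants, $\Gamma$ has polynomial size, and $A$, $B$, and $\ell$ can be computed exactly in deterministic polynomial time.

**LEMMA 3.** *The matrix $I+A$ is nonsingular. If $\Phi$ is satisfiable, then some $u\in X(0)$ has $\ell(u)=1/2$.*

*Proof.* Suppose that $u=-Au$ and $\|u\|=1$. Then $|\bar u_f|=1$ for some $f$. An average of numbers in $[-1,1]$ has modulus one only if they are all equal. The gate $(f,1,-f)$ therefore gives $\bar u_f=-\bar u_1$, where the subscript $1$ denotes the constant function. Thus $|\bar u_1|=1$, and the same argument with $f=1$ gives $\bar u_1=-\bar u_1$. This is a contradiction.

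If $v$ satisfies $\Phi$, set $u_\gamma=f(v)$ for each gate $\gamma=(f,g,h)$. Then $\bar u_f=f(v)$ for all $f$. Since $v|_W\in\Omega_W$ for every window, $u=-\min(Au,Bu)$. Finally, $\ell(u)=\frac34-\frac14$. ∎

The next lemma is the heart of the argument. Its proof reads a satisfying assignment from the coordinates of largest modulus of a vector in $D$. When that assignment is unique, it shows that most terms of the average (5) have this modulus and a common sign.

**LEMMA 4.** *Let $u\in D$ with $\|u\|=1$. Then $\Phi$ is satisfiable. If $\Phi$ has exactly one satisfying assignment, then $|\ell(u)|\ge1/3$.*

*Proof.* Let $\mathcal T=\{f\in\mathcal F\mid \bar u_f=1\}$. Since $\bar u_f\ge-1$ for all $f$, the random function in (5) satisfies

$$\ell(u)\ge 2\Pr[f\in\mathcal T]-1.\tag{6}$$

*Step 1: closure properties.* Suppose that $\bar u_f=\sigma\in\{-1,1\}$ and that $\gamma=(f,g,h)$ is a gate. Then $u_\gamma=\sigma$, and $-\sigma$ lies between $\bar u_g$ and $\bar u_h$. Both of these lie in $[-1,1]$, so

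$$\bar u_g=-\sigma\quad\text{or}\quad \bar u_h=-\sigma.\tag{7}$$

The gates $(f,-f,-f)$ show that $\bar u_f=\sigma$ if and only if $\bar u_{-f}=-\sigma$. Consequently $\mathcal T$ never contains both $f$ and $-f$, and replacing $u$ by $-u$ replaces $\mathcal T$ by $-\mathcal T$. Moreover $\mathcal T\neq\varnothing$, because a gate $\gamma=(f,g,h)$ with $|u_\gamma|=1$ has $|\bar u_g|=1$ or $|\bar u_h|=1$.

Let $f,g,h\in\mathcal F_W$ with $f\in\mathcal T$. If $f=\max(g,h)$ on $\Omega_W$, then $(f,-g,-h)$ is a gate. If $f=\min(g,h)$ on $\Omega_W$, then $(-f,g,h)$ is a gate. In either case (7) shows that $g\in\mathcal T$ or $h\in\mathcal T$.

Taking $g=h$, we see that whether $f\in\mathcal F_W$ belongs to $\mathcal T$ depends only on the set

$$[f]_W:=\{a\in\Omega_W\mid f(a)=1\}.$$

Every subset of $\Omega_W$ has this form. Let $\mathcal T_W=\{[f]_W\mid f\in\mathcal F_W\cap\mathcal T\}$. For $G,G'\subset\Omega_W$ we have proved the following.

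**(a)** $G$ and $\Omega_W\setminus G$ are not both in $\mathcal T_W$.

**(b)** If $G\cup G'$ or $G\cap G'$ is in $\mathcal T_W$, then $G$ or $G'$ is in $\mathcal T_W$.

*Step 2: the case in which $\mathcal T$ contains a constant function.* After changing the sign of $u$ if necessary, we have $1\in\mathcal T$. Then $\Omega_W\in\mathcal T_W$ for every window. By (a) and (b), exactly one set from each complementary pair belongs to $\mathcal T_W$. In particular $\Omega_W\ne\varnothing$, and by (b) some singleton $\{a_W\}$ is in $\mathcal T_W$.

Every $G\in\mathcal T_W$ contains $a_W$. Otherwise the complements of $G$ and $\{a_W\}$, neither of which is in $\mathcal T_W$, would have union $\Omega_W$. It follows that $f\in\mathcal F_W$ belongs to $\mathcal T$ exactly when $f(a_W)=1$.

Applied to functions of one variable, this shows that the $a_W$ are restrictions of a single assignment $v$. This assignment satisfies $\Phi$, since every scope is a window. Also $\Pr[f\in\mathcal T]=\Pr[f(v)=1]=3/4$, so $\ell(u)\ge1/2$ by (6).

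For the rest of the proof, assume that $\mathcal T$ contains no constant function. Thus neither $\varnothing$ nor $\Omega_W$ belongs to $\mathcal T_W$.

*Step 3: description by pairs.* Say that $G$ *separates* the ordered pair $(a,b)$ if $a\in G$ and $b\notin G$. Let $R_W$ consist of the pairs of distinct elements of $\Omega_W$ for which every separating subset of $\Omega_W$ is in $\mathcal T_W$. We establish three facts.

**(c)** A set $G\subset\Omega_W$ is in $\mathcal T_W$ if and only if it separates a pair in $R_W$.

Sufficiency holds by definition. Suppose that $G\in\mathcal T_W$ separates no such pair. For each $a\in G$ and $b\in\Omega_W\setminus G$, choose $G_{ab}\notin\mathcal T_W$ separating $(a,b)$. Then

$$G=\bigcup_{a\in G}\ \bigcap_{b\in\Omega_W\setminus G}G_{ab}.$$

Both index sets are nonempty, so this contradicts (b).

**(d)** Either all pairs in $R_W$ have the same first entry, or all have the same second entry.

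Suppose that $(a,b),(a',b')\in R_W$ with $a\ne a'$ and $b\ne b'$. Then $\{a,b'\}$ separates the first pair and its complement separates the second, contrary to (a). So two pairs with different first entries share their second entry. If two such pairs exist, any other pair differs from one of them in its first entry, and therefore has that same second entry.

**(e)** For windows $U\subset W$,

$$R_U=\{(a|_U,b|_U)\mid (a,b)\in R_W,\ a|_U\ne b|_U\}.$$

Call the right side $R'$. If $f\in\mathcal F_U$ and $[f]_U$ separates a pair of $R'$, then $[f]_W$ separates a pair of $R_W$, so $f\in\mathcal T$. Hence $R'\subset R_U$. Applying (c) in $W$ also shows that every member of $\mathcal T_U$ separates a pair of $R'$.

Suppose now that $(a,b)\in R_U\setminus R'$. The set

$$G=\{a\}\cup\{a'\mid (a,a')\in R'\}$$

separates $(a,b)$. It therefore belongs to $\mathcal T_U$ and separates some $(a',b')\in R'$. Since $b'\notin G$, we have $a'\ne a$, and so $(a,a')\in R'$. The pairs $(a,a')$ and $(a',b')$ of $R_U$ differ in both entries. This contradicts (d) and proves (e).

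*Step 4: a satisfying assignment.* Let $U$ and $U'$ have size at most $k$. Suppose that $R_U$ contains pairs with different first entries and $R_{U'}$ contains pairs with different second entries. By (e), the window $U\cup U'$ would then violate (d). So one of the two alternatives in (d) holds for all windows of size at most $k$ simultaneously. Changing the sign of $u$ reverses all pairs, so we may assume it is the first.

Since $\mathcal T\ne\varnothing$, some $R_W$ is nonempty. By (e), there is an index $i$ with $R_{\{i\}}\ne\varnothing$, and then $R_W\neq\varnothing$ for every window containing $i$. If $i\in W$ and $|W|\le k$, let $a_W\in\Omega_W$ be the common first entry of the pairs in $R_W$.

Define $v_j=(a_{\{i,j\}})_j$ for $j\in[N]$. For $j\in W$, each pair of $R_{\{i,j\}}$ extends to a pair of $R_W$ by (e). Hence $a_W=v|_W$. Taking $W=S\cup\{i\}$ for each scope $S$ shows that $v$ satisfies $\Phi$. This proves the first assertion.

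Now let $W$ be any window of size at most $k-1$. Each pair in $R_W$ extends to $W\cup\{i\}$, so its first entry is $v|_W$. Put

$$L_W:=\{b\mid (v|_W,b)\in R_W\}.$$

In this notation (e) becomes

$$L_U=\{b|_U\mid b\in L_W\}\setminus\{v|_U\}\qquad(U\subset W,\ |W|\le k-1).\tag{8}$$

In particular, every member of $L_U$ extends to a member of $L_W$, and $|L_U|\le|L_W|$.

*Step 5: uniqueness forces the sets $L_W$ to grow.* Assume that $v$ is the only satisfying assignment. We claim that whenever $|U|\le r-1$,

$$|L_{U\cup\{j\}}|>|L_U|\quad\text{for at least }\delta N\text{ indices }j.\tag{9}$$

First suppose that $L_U\neq\varnothing$, and fix $b\in L_U$. Let $Z(b)$ be the set of $j$ for which $b$ has two extensions in $L_{U\cup\{j\}}$. For $j\notin Z(b)$ there is exactly one extension. Denote its $j$th coordinate by $v'_j$.

For every scope $S$ we have $|U\cup S|\le k-1$, so $b$ has an extension in $L_{U\cup S}$. Any such extension satisfies the constraints with scope $S$. Since $b\ne v|_U$, its restriction to $U\cup\{j\}$ lies in $L_{U\cup\{j\}}$ for each $j\in S$, by (8). The extension therefore agrees with $v'$ on $S\setminus Z(b)$.

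If $Z(b)$ were empty, $v'$ would be a satisfying assignment with $v'|_U=b\ne v|_U$. Thus $Z(b)\ne\varnothing$.

Next, let a scope $S$ contain some $j\in Z(b)$. Extend the two extensions of $b$ in $L_{U\cup\{j\}}$ to members of $L_{U\cup S}$. Their restrictions to $S$ are allowed assignments that differ at $j$ and agree outside $Z(b)$. Hence $Z(b)$ is a stopping set, and Lemma 2 gives $|Z(b)|\ge\delta N$. Every $j\in Z(b)$ satisfies the inequality in (9).

If instead $L_U=\varnothing$, apply the preceding argument to some $b\in L_{\{i\}}$. For each $j\in Z(b)$, one of the two extensions of $b$ differs from $v$ at $j$. By (8), $L_{\{j\}}$ is nonempty, and so is $L_{U\cup\{j\}}$. This completes the proof of (9).

Finally, reveal the indices $j_1,\dots,j_r$ in (5) one at a time. The size of $L_{\{j_1,\dots,j_t\}}$ never decreases, and at each step it increases with conditional probability at least $\delta$. For $W=\{j_1,\dots,j_r\}$ we obtain

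$$\mathbb E\,(3/4)^{|L_W|}\le(1-\delta/4)^r\le\tfrac19 .$$

By (c), the random function $f$ belongs to $\mathcal T$ exactly when $f(v)=1$ and $f(b)=-1$ for some $b\in L_W$. Its values are independent, so

$$\Pr[f\in\mathcal T]=\tfrac34\Big(1-\mathbb E\,(3/4)^{|L_W|}\Big)\ge\tfrac23 .$$

Inequality (6) gives $\ell(u)\ge1/3$. ∎

We can now assemble the main result.

**THEOREM 5.** *Given a formula $\varphi$, one can construct in deterministic polynomial time a rational square matrix $M$ with the following properties, where $q^*=(0,\dots,0,-1)^\top$.*

1. $M\in \mathrm P_0$, *and* $\mathrm{FEA}(q,M)\ne\varnothing$ *for every $q$.*
2. LCP$(q^*,M)$ *has a solution if and only if $\varphi$ is satisfiable.*
3. *If $\varphi$ has at most one satisfying assignment, then for every real vector $q$ the set $\mathrm{SOL}(q,M)$ is empty or an arc. In particular, $M\in \mathrm P_c$.*

*Proof.* Construct $\Phi$, $A$, $B$, and $\ell$ as above. By Lemma 3 we may define $M$ by (1), and Gaussian elimination computes it in polynomial time.

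1: Lemma 1 gives $M\in\mathrm P_0$. Since $Ae=Be=e$ and $\ell(e)=1$, we have $He=e$ and $c^\top e=1/2$. Thus $Me>0$, and for any given $q$ a large multiple of $e$ is feasible.

2: The problem is solvable exactly when some $u\in X(0)$ has $\ell(u)\ge1$. The set $X(0)$ is a cone, so Lemma 3 provides such a vector when $\varphi$ is satisfiable. Conversely, such a vector is a nonzero element of $D$, by (2) with $u'=0$. Lemmas 4 and 2 then show that $\varphi$ is satisfiable.

3: If $\varphi$ is unsatisfiable, Lemma 4 gives $D=\{0\}$. If it has exactly one satisfying assignment, Lemma 4 gives $|\ell(u)|\ge\|u\|/3$ on $D$. Lemma 1(2) applies in both cases. ∎

## 4. THE ROLE OF THE CLASS $\mathrm Q_0$

Membership in a matrix class is treated here as a promise: an algorithm need not test it, and may behave arbitrarily when it fails.

We use the theorem of Valiant and Vazirani [20] in the following form. There is a randomized polynomial algorithm that turns a formula $\varphi$ into a list of formulas. If $\varphi$ is unsatisfiable, so is every formula on the list. If $\varphi$ is satisfiable, then with probability at least $2/3$ some formula on the list has exactly one satisfying assignment.

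We say that a matrix class has *short certificates of unsolvability* if there is a nondeterministic polynomial algorithm which, on rational data $(q,M)$ with $M$ in the class, accepts exactly when $\mathrm{SOL}(q,M)=\varnothing$. Farkas' lemma supplies such certificates for $\mathrm Q_0$.

**COROLLARY 6.** *Deciding the solvability of* LCP$(q,M)$ *for $M\in \mathrm P_0\cap \mathrm P_c$ is NP-hard under randomized reductions. More precisely:*

1. *If a polynomial algorithm decides solvability on this class, or finds a solution whenever one exists, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If the class has short certificates of unsolvability, then $\mathsf{coNP}\subset\mathsf{AM}$, and the polynomial hierarchy collapses to its second level.*

*Both statements remain true for the subclass in which every right-hand side is feasible and every nonempty solution set is an arc.*

*Proof.* Apply Theorem 5 to each formula on the list produced from $\varphi$. If $\varphi$ is unsatisfiable, all the resulting problems satisfy the promise and are unsolvable. If $\varphi$ is satisfiable, then with probability at least $2/3$ one of them satisfies the promise and is solvable.

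1: Run the algorithm on each problem, stopping it at its time bound. Accept if some run reports solvability or, in the search version, returns a verified solution. This procedure never accepts an unsatisfiable formula, and accepts a satisfiable one with probability at least $2/3$.

2: Generate the list with public random bits, and ask a prover for a certificate of unsolvability for each problem. If $\varphi$ is unsatisfiable, all these certificates exist. If it is satisfiable, then with probability at least $2/3$ one of them does not. This is an Arthur–Merlin protocol for unsatisfiability. The collapse follows from $\mathsf{coNP}\subset\mathsf{AM}$ by [6]. ∎

The second statement does not depend on the number of pivots a method takes. Unless the hierarchy collapses, no method can process $\mathrm P_c$ and always justify its answer by polynomially many bits that are checkable in polynomial time, such as a final basis and a ray.

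The same construction shows that connectedness does not make the hypothesis $M\in\mathrm Q_0$ easy to check. No randomization is needed for this.

**COROLLARY 7.** *It is coNP-hard to decide whether a rational matrix, promised to lie in $\mathrm P_0\cap \mathrm P_c$, belongs to $\mathrm Q_0$.*

*Proof.* Consider the block $H$ constructed from $\varphi$. By Lemma 1, it lies in $\mathrm P_0\cap\mathrm P_c$ however many satisfying assignments $\varphi$ has.

If $\varphi$ is unsatisfiable, then $D=\{0\}$. Thus $H$ reverses the sign of no nonzero vector, and $H\in\mathrm P\subset\mathrm Q_0$.

If $\varphi$ is satisfiable, Lemma 3 gives a nonzero solution of LCP$(0,H)$. By [1], a $\mathrm P_0$-matrix that is solvable for every right-hand side has only the zero solution for $q=0$. Hence some LCP$(q,H)$ is unsolvable. It is feasible because $He=e$, so $H\notin\mathrm Q_0$. ∎

There is an obstacle to removing the randomization from Corollary 6, at least when the solution sets are arcs. For index sets with $\alpha\cup\beta=[n]$, let

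$$F_{\alpha\beta}=\{z\in\mathrm{FEA}(q,M)\mid z_\alpha=0,\ (Mz+q)_\beta=0\}.$$

Inclusion and exclusion in each coordinate gives the identity of indicator functions

$$\mathbf 1_{\mathrm{SOL}(q,M)}=\sum_{\alpha\cup\beta=[n]}(-1)^{|\alpha\cap\beta|}\,\mathbf 1_{F_{\alpha\beta}} .$$

Apply the Euler valuation, the linear functional that takes the value one on the indicator of every nonempty polyhedron [3, Section I.7]. Its value on a polygonal arc is also one. So if the solution set is empty or an arc, it is nonempty exactly when an odd number of the $F_{\alpha\beta}$ are nonempty. Each $F_{\alpha\beta}$ can be tested by linear programming. A deterministic polynomial many-one reduction from satisfiability to such problems would therefore prove $\mathsf{NP}\subset\oplus\mathsf P$, which to our knowledge is open.

## 5. CONCLUSIONS

The Cao–Ferris theorem combines connectedness of the solution sets with convexity of the set of solvable right-hand sides. We have shown that, under standard complexity assumptions, the first property alone yields neither an efficient algorithm nor an efficiently checkable theorem of the alternative. This remains so when the matrix is in $\mathrm P_0$ and all its nonempty solution sets are arcs.

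Our reduction is polynomial but of very large degree, so it gives no lower bound of the form $2^{\Omega(n)}$. It also uses the highly degenerate right-hand side $q^*$. We do not know whether $\mathrm P_c$ remains hard when $q$ avoids the boundaries of all complementary cones.

## REFERENCES

1. M. Aganagić and R. W. Cottle, A note on Q-matrices, *Math. Programming* 16:374–377 (1979).
2. M. Aganagić and R. W. Cottle, A constructive characterization of $Q_0$-matrices with nonnegative principal minors, *Math. Programming* 37:223–231 (1987).
3. A. Barvinok, *A Course in Convexity*, Amer. Math. Soc., Providence, 2002.
4. M. Bellare, O. Goldreich, and M. Sudan, Free bits, PCPs, and nonapproximability—towards tight results, *SIAM J. Comput.* 27:804–915 (1998).
5. G. Birkhoff, Rings of sets, *Duke Math. J.* 3:443–454 (1937).
6. R. B. Boppana, J. Håstad, and S. Zachos, Does co-NP have short interactive proofs?, *Inform. Process. Lett.* 25:127–132 (1987).
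7. R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, *Trans. Amer. Math. Soc.* 179:251–262 (1973).
8. M. Cao and M. C. Ferris, $P_c$-matrices and the linear complementarity problem, *Linear Algebra Appl.* 246:299–312 (1996).
9. K. Chatterjee, R. Luo, R. Saona, and J. Svoboda, Linear equations with min and max operators: Computational complexity, arXiv:2412.12228.
10. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic, Boston, 1992.
11. M. S. Gowda, G. S. R. Murthy, and T. Parthasarathy, On the connectedness of solution sets of parametrized equations and of solution sets in linear complementarity problems, in *Complementarity: Applications, Algorithms and Extensions*, Kluwer, 2001.
12. S. Hoory, N. Linial, and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43:439–561 (2006).
13. C. Jones and M. S. Gowda, On the connectedness of solution sets in linear complementarity problems, *Linear Algebra Appl.* 272:33–44 (1998).
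14. M. Jurdziński and R. Savani, A simple P-matrix linear complementarity problem for discounted games, in *Logic and Theory of Algorithms*, Lecture Notes in Comput. Sci. 5028, Springer, 2008, pp. 283–293.
15. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, 1991.
16. H. Ma, L. A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.
17. S. M. Miri and S. Effati, A proof of Stone's conjecture on fully semimonotone matrices, arXiv:2612.48030.
18. M. Sipser and D. A. Spielman, Expander codes, *IEEE Trans. Inform. Theory* 42:1710–1722 (1996).
19. R. M. Tanner, A recursive approach to low complexity codes, *IEEE Trans. Inform. Theory* 27:533–547 (1981).
20. L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, *Theoret. Comput. Sci.* 47:85–93 (1986).
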